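# A One-Inequality Convergence Proof for the Majorized Penalty Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Gao and Sun for their majorized penalty approach to rank constrained correlation matrix problems. As in their theorem, the penalty parameter is fixed and the subproblems are solved exactly. One inequality with a free feasible point yields the decrease estimate, B-stationarity at termination and, for bounded majorizing weights, B-stationarity of every accumulation point. The proof uses neither vanishing steps nor a limiting subproblem, and it does not need the positive lower bound originally imposed on the weights. We also derive the global optimality test of the same paper, for equal weights, by a classical argument that avoids spectral calculus.

**Key words:** correlation matrix, rank constraint, majorization, difference of convex functions, stationary point

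## 1 Introduction

Factor models in finance call for correlation matrices of low rank, often with some entries fixed or confined to intervals. Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with the trace inner product and the Frobenius norm. Given $C\in\mathcal S^n$, an entrywise nonnegative $H\in\mathcal S^n$ and $r\in\{1,\dots,n\}$, the calibration problem is

$$
\begin{array}{ll}
\min & \theta(X):=\tfrac12\|H\circ(X-C)\|^2\\
\text{s.t.} & X\in\Omega,\quad \operatorname{rank}(X)\le r .
\end{array}\tag{1}
$$

Here $\circ$ is the entrywise product and $\Omega$ is the set of correlation matrices that obey the restrictions on the entries.

Gao and Sun [6] move the rank constraint into a penalty and minimize a sequence of convex quadratic majorants. Their main result, [6, Theorem 3.4], gives a quantitative decrease of the objective and shows that a terminal iterate is B-stationary. It also shows that accumulation points are B-stationary when the majorizing weights lie between two positive constants. Our purpose is to simplify the proof of this whole theorem.

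The method belongs to the family of difference-of-convex algorithms [12], and we know of two routes to such a theorem. The first is taken in [6] and, for a related method, by Wen, Chen and Pong [14, Theorem 4.1]. One proves the decrease estimate and uses uniform strong convexity to obtain $X^{k+1}-X^k\to0$. One then returns to the optimality condition at $X^{k+1}$ and passes to the limit, using closedness of the normal cone or subdifferential mapping.

The second route is that of Razaviyayn, Hong and Luo [13, Theorem 1], and it is the shortest earlier stationarity argument known to us. Their theorem requires a jointly continuous majorant with the same directional derivatives as the objective, which can fail here. The argument adapts, however. One extracts convergent subsequences of the weights and subgradients, shows that the accumulation point minimizes the limiting majorant, and applies the optimality condition to that new problem. This does not give the quantitative decrease, which still needs its own computation. The short analyses of Mairal [10] and of Gratton and Toint [7] assume smoothness that the rank penalty lacks.

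Thus both routes need a decrease computation and a second argument for stationarity. We observe that the first computation suffices, provided that the test point in the optimality condition is left free. The result is inequality (8) below. Evaluated at the current iterate, it is the decrease estimate. Its limit is the definition of B-stationarity.

The algebra behind (8) is standard. It is a form of the three-point inequality of proximal methods; see Chen and Teboulle [3, Lemma 3.2] and Beck and Teboulle [2, Lemma 2.3]. With zero weights it becomes the Frank–Wolfe gap estimate used by Yurtsever and Sra [15, (2.5)]. Our contribution is to obtain the entire theorem from this one inequality. The lower bound on the weights disappears as a by-product, for which we claim no priority. The adapted argument of [13] also avoids it, and Li, Wang and Zhang [9] dispense with positive definiteness for fixed proximal terms.

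Section 2 fixes the notation, and Section 3 contains the convergence proof. Section 4, which is independent of Section 3, treats the other theorem of [6]. Section 5 concludes. No result of [6] is used in our proofs.

## 2 Preliminaries

We write the constraints on the entries as $\mathcal AX\in b+\mathcal Q$, where $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear, $b\in\mathbb R^m$ and $\mathcal Q=\{0\}^{m_1}\times\mathbb R_+^{m-m_1}$. They include $X_{ii}=1$ for all $i$. We assume that

$$
\Omega=\{X\in\mathcal S^n_+\mid \mathcal AX\in b+\mathcal Q\}
$$

is nonempty, where $\mathcal S^n_+$ is the positive semidefinite cone. This set is closed and convex. It is compact because the entries of a correlation matrix lie in $[-1,1]$.

The normal cone of a convex set $K$ at $x\in K$ is

$$
\mathcal N_K(x)=\{v\mid\langle v,z-x\rangle\le0\ \ \forall z\in K\}.
$$

The B-subdifferential $\partial_Bg(x)$ of a function $g$ consists of all limits of $\nabla g(x^j)$, where $x^j\to x$ through points of differentiability. In other words, the graph of $\partial_Bg$ is the closure of the graph of $\nabla g$.

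Let $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ be the eigenvalues of $X\in\mathcal S^n$. We shall use Fan's maximum principle [5]:

$$
\sum_{i=1}^r\lambda_i(X)=\max\{\langle P,X\rangle\mid P\in\mathcal S^n,\ P^2=P,\ \operatorname{rank}(P)=r\}.\tag{2}
$$

## 3 The majorized penalty approach

### 3.1 The penalty function

Put $p(X):=\sum_{i=1}^r\lambda_i(X)-\langle I,X\rangle$. On $\Omega$ we have $p\le0$, with equality exactly at the matrices of rank at most $r$. For a fixed $c>0$, the penalized problem is

$$
\min\{f_c(X):=\theta(X)-c\,p(X)\mid X\in\Omega\}.\tag{3}
$$

Its objective is nonnegative on $\Omega$.

Following [6], we call $X\in\Omega$ *B-stationary* for (3) if $\nabla\theta(X)+\mathcal N_\Omega(X)$ meets $c\,\partial_Bp(X)$. (The term has a different meaning in [11].) Written out, the condition is that some $W\in\partial_Bp(X)$ satisfies

$$
\langle\nabla\theta(X)-cW,\ X-Z\rangle\le0\qquad\forall Z\in\Omega.\tag{4}
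$$

By (2), $p$ is a maximum of linear functions $\langle P-I,\cdot\rangle$ with $\|P-I\|\le\sqrt n$. It is therefore convex and $\sqrt n$-Lipschitz. Hence every gradient $W=\nabla p(Y)$ satisfies

$$
\|W\|\le\sqrt n\quad\text{and}\quad p(X)\ge p(Y)+\langle W,X-Y\rangle\quad\forall X\in\mathcal S^n.\tag{5}
$$

Taking limits extends (5) to all $Y\in\mathcal S^n$ and $W\in\partial_Bp(Y)$. The set $\partial_Bp(Y)$ is nonempty, since a finite convex function is differentiable on a dense set and the gradients of $p$ are bounded.

### 3.2 The method and its convergence

The method of [6] is the following.

**Majorized Penalty Approach (MPA)**

**Step 0.** Fix $c>0$ and $X^0\in\Omega$, and let $k=0$.

**Step 1.** Take $W^k\in\partial_Bp(X^k)$ and an entrywise nonnegative $\widehat H^k\in\mathcal S^n$ such that

$$
\|H\circ(X-X^k)\|\le\|\widehat H^k\circ(X-X^k)\|\qquad\forall X\in\Omega.\tag{6}
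$$

Let $X^{k+1}$ be any minimizer over $\Omega$ of

$$
q_k(X):=f_c(X^k)+\langle\nabla\theta(X^k)-cW^k,\ X-X^k\rangle+\tfrac12\|\widehat H^k\circ(X-X^k)\|^2 .
$$

**Step 2.** Stop if $X^{k+1}=X^k$. Otherwise increase $k$ by one and return to Step 1.

Clearly $q_k(X^k)=f_c(X^k)$. Moreover $q_k\ge f_c$ on $\Omega$, by (5), (6) and the identity

$$
\theta(X)=\theta(X^k)+\langle\nabla\theta(X^k),X-X^k\rangle+\tfrac12\|H\circ(X-X^k)\|^2 .
$$

**Theorem 3.1** *Let $\{X^k\}$ be generated by the MPA.*

*(a) The values $f_c(X^k)$ are nonincreasing, and every step satisfies*

$$
\tfrac12\|\widehat H^k\circ(X^{k+1}-X^k)\|^2\le f_c(X^k)-f_c(X^{k+1}).\tag{7}
$$

*(b) If $X^{k+1}=X^k$, then this point is B-stationary for (3).*

*(c) The sequence $\{X^k\}$ is bounded. If it is infinite and $\{\widehat H^k\}$ is bounded, then all its accumulation points are B-stationary for (3).*

**Proof.** Set

$$
R^k:=\widehat H^k\circ(X^{k+1}-X^k),\qquad V^k:=\nabla q_k(X^{k+1})=\nabla\theta(X^k)-cW^k+\widehat H^k\circ R^k .
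$$

Since $X^{k+1}$ minimizes $q_k$ on the convex set $\Omega$, we have $\langle V^k,Z-X^{k+1}\rangle\ge0$ for all $Z\in\Omega$. Expanding the quadratic $q_k$ about $X^{k+1}$, we obtain

$$
\begin{aligned}
f_c(X^k)-f_c(X^{k+1})&\ge q_k(X^k)-q_k(X^{k+1})\\
&=\tfrac12\|R^k\|^2+\langle V^k,X^k-X^{k+1}\rangle\\
&\ge\tfrac12\|R^k\|^2+\langle V^k,X^k-Z\rangle\qquad\forall Z\in\Omega .
\end{aligned}\tag{8}
$$

(a) Take $Z=X^k$ in (8).

(b) The left side of (8) and $R^k$ both vanish, so (8) is (4) with $(X,W)=(X^k,W^k)$.

(c) The iterates lie in the compact set $\Omega$. The values $f_c(X^k)\ge0$ are nonincreasing, so the left side of (8) tends to zero, and $R^k\to0$ by (a). Let $\overline X$ be an accumulation point. By (5), some subsequence of $(X^k,W^k)$ converges to a pair $(\overline X,\overline W)$, and $\overline W\in\partial_Bp(\overline X)$ because the graph of $\partial_Bp$ is closed. As $\{\widehat H^k\}$ is bounded, $V^k\to\nabla\theta(\overline X)-c\overline W$ along this subsequence. The limit of (8) is therefore (4) with $(X,W)=(\overline X,\overline W)$. □

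Theorem 3.1 contains [6, Theorem 3.4], whose last assertion assumes $0<\kappa_1\le\widehat H^k_{ij}\le\kappa_2$ for all $i,j,k$. The constant $\kappa_1$ serves there to make $X^{k+1}$ follow $X^k$ to the same limit. The last inner product in (8) is already based at $X^k$, so this step is not needed.

The next two remarks are not part of the proof.

**Remark 3.2** Inequality (8) also gives a rate of the kind known for the nonconvex Frank–Wolfe method [8]. Suppose that $\widehat H^k_{ij}\le\kappa$ for all $i,j,k$. Measure the violation of (4) at $(X^k,W^k)$ by

$$
g_k:=\max_{Z\in\Omega}\langle\nabla\theta(X^k)-cW^k,X^k-Z\rangle\ge0,
$$

and let $\Delta_k:=f_c(X^k)-f_c(X^{k+1})$. The diameter of $\Omega$ is at most $2n$, so (7) and (8) give $g_k\le\Delta_k+2n\kappa\sqrt{2\Delta_k}$. Among the first $N$ steps, one has $\Delta_k\le f_c(X^0)/N$. Hence, if at least $N$ steps are taken,

$$
\min_{0\le k<N}g_k\le\frac{f_c(X^0)}N+2n\kappa\sqrt{\frac{2f_c(X^0)}N}.
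$$

**Remark 3.3** The boundedness of the weights cannot simply be deleted from (c). Let $n=2$, $r=c=1$ and $H=0$, with no off-diagonal constraints. A point of $\Omega$ is determined by its off-diagonal entry $t\in[-1,1]$, and $f_c=1-|t|$. Start from $t_0=1/4$ and let all entries of $\widehat H^k$ equal $2^{(k+2)/2}$. For $t_k>0$ we have $q_k=1-t+2^{k+2}(t-t_k)^2$, so by induction $t_k=1/2-2^{-k-2}$. At the limit $t=1/2$, the function $f_c$ is differentiable with slope $-1$ along $\Omega$, and (4) fails.

## 4 The Lagrangian dual problem

The second theorem of Gao and Sun, [6, Theorem 4.4], tests global optimality when all entries of $H$ equal one. Their proof goes through the subdifferential of a spectral function. For completeness, we show that the classical perturbation argument of Danskin [4], familiar in Lagrangian duality [1, Section 6.3], gives the result directly. The method of this section is not new.

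Let $\mathcal S^n(r)$ be the closed set of matrices in $\mathcal S^n$ of rank at most $r$. Write $\Pi_{\mathcal S^n(r)}(B)$ for the nonempty compact set of its points nearest to $B$, and $\Pi_{\mathcal S^n_+}(B)$ for the unique nearest point in $\mathcal S^n_+$. With equal weights, (1) is equivalent to

$$
\begin{array}{ll}
\min & \tfrac12\|X-C\|^2+\tfrac12\|Z-C\|^2\\
\text{s.t.} & \mathcal AX\in b+\mathcal Q,\quad Z=X,\quad X\in\mathcal S^n_+,\quad Z\in\mathcal S^n(r).
\end{array}\tag{9}
$$

Its Lagrangian is

$$
L(X,Z,y,Y):=\tfrac12\|X-C\|^2+\tfrac12\|Z-C\|^2+\langle b-\mathcal AX,y\rangle+\langle Z-X,Y\rangle .
$$

Let $d(y,Y)$ be the minimum of $L(\cdot,\cdot,y,Y)$ over $\mathcal S^n_+\times\mathcal S^n(r)$. Completing the squares shows that the minimizers are exactly the pairs

$$
X=\Pi_{\mathcal S^n_+}(C+\mathcal A^*y+Y),\qquad Z\in\Pi_{\mathcal S^n(r)}(C-Y),\tag{10}
$$

where $\mathcal A^*$ is the adjoint of $\mathcal A$. The dual problem is to maximize $d$ over $\mathcal Q^*\times\mathcal S^n$, where $\mathcal Q^*=\mathbb R^{m_1}\times\mathbb R_+^{m-m_1}$. In [6] it is written as the minimization of $\|C\|^2-d$.

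**Theorem 4.1** *Suppose that $(\bar y,\overline Y)$ solves the dual problem. Put $\overline X:=\Pi_{\mathcal S^n_+}(C+\mathcal A^*\bar y+\overline Y)$ and $K:=\Pi_{\mathcal S^n(r)}(C-\overline Y)$. Then*

$$
b-\mathcal A\overline X\in\mathcal N_{\mathcal Q^*}(\bar y)\qquad\text{and}\qquad\overline X\in\operatorname{conv}K .\tag{11}
$$

*If $\overline X\in K$, then $(\overline X,\overline X)$ is a global solution of (9) and the duality gap is zero.*

**Proof.** Write $\bar u=(\bar y,\overline Y)$ and fix $u=(y,Y)\in\mathcal Q^*\times\mathcal S^n$. For $0<t\le1$, let $u_t:=\bar u+t(u-\bar u)$, and let $(X_t,Z_t)$ attain $d(u_t)$. Then

$$
L(X_t,Z_t,u_t)=d(u_t)\le d(\bar u)\le L(X_t,Z_t,\bar u).
$$

Subtracting and dividing by $t$ gives

$$
\langle b-\mathcal AX_t,y-\bar y\rangle+\langle Z_t-X_t,Y-\overline Y\rangle\le0 .
$$

In a set containing $0$, a point nearest to $B$ has norm at most $2\|B\|$. By (10), the pairs $(X_t,Z_t)$ are therefore bounded and have a limit point as $t\downarrow0$. By continuity of $L$, this point minimizes $L(\cdot,\cdot,\bar u)$ over $\mathcal S^n_+\times\mathcal S^n(r)$, so it has the form $(\overline X,Z)$ with $Z\in K$. Thus, for each $(y,Y)\in\mathcal Q^*\times\mathcal S^n$, some $Z\in K$ satisfies

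$$
\langle b-\mathcal A\overline X,y-\bar y\rangle+\langle Z-\overline X,Y-\overline Y\rangle\le0 .\tag{12}
$$

Taking $Y=\overline Y$ proves the first inclusion in (11). Taking $y=\bar y$ shows that no hyperplane strictly separates $\overline X$ from the compact convex set $\operatorname{conv}K$, which proves the second.

Now take $Y=\overline Y$ in (12) again. The choices $y=\bar y+v$ with $v\in\mathcal Q^*$ give $\mathcal A\overline X\in b+\mathcal Q$. The choices $y=0$ and $y=2\bar y$ give $\langle b-\mathcal A\overline X,\bar y\rangle=0$. If $\overline X\in K$, then $(\overline X,\overline X)$ is feasible for (9) and attains $d(\bar u)$. For every feasible pair $(X,X)$ it follows that

$$
\|\overline X-C\|^2=L(\overline X,\overline X,\bar u)=d(\bar u)\le L(X,X,\bar u)\le\|X-C\|^2 .
$$

This proves the last assertion. □

## 5 Conclusions

The convergence theorem for the MPA, with a fixed penalty parameter and exact subproblem solutions, follows from inequality (8). The decrease estimate and the termination statement are special cases of it. For bounded weights, B-stationarity of accumulation points is its limit. The argument uses only the convexity and compactness of $\Omega$, the majorization property, the continuity of $\nabla\theta$, and the boundedness and closed graph of $\partial_Bp$. Like the original theorem, it does not assert that the whole sequence converges or that its accumulation points have rank at most $r$.
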